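# Exponentially Faster Generalization in Two-Layer Neural Networks with Normalized Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized gradient descent drives the training loss of a two-layer network to zero at a linear rate. We show that this speed can reduce the time needed to *generalize* from exponential to polynomial. We train a network of large width $m$, from neural-tangent initialization and without regularization, on $n=o(d)$ samples of the XOR Gaussian mixture in $\mathbb R^d$. The signal-to-noise ratio may be as small as $\mathrm{polylog}(d)$. Normalized GD interpolates early and then spends a long period predicting no better than chance. From an explicit time $T_\star\propto\sqrt m$ onward, its test error is vanishingly small at every iteration. For subpolynomial signal-to-noise ratios, $T_\star$ is sharp up to a factor $1-o(1)$. Standard GD with the same initialization, data and base step-size has test error at least $1/4-o(1)$ for $\exp(m^{\Omega(1)})$ iterations. The tangent model obeys this lower bound forever.

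## 1 Introduction

### 1.1 Motivation

With an exponentially-tailed loss, gradient descent (GD) slows down as soon as it fits the training set. Normalized GD removes the slowdown by dividing the step-size by the current loss. For linear models this accelerates margin maximization (Nacson et al. 2019; Ji and Telgarsky 2021). Taheri and Thrampoulidis (2023) proved that it also makes the training loss of a two-layer network converge linearly. Their experiments show a gain in test error, but their generalization analysis requires convexity, and they leave the non-convex case open. They also observe that the weights grow linearly in time, which puts the algorithm outside the reach of neural tangent kernel (NTK) arguments.

Behind this open problem lies a more basic question: what is gained by making the loss exponentially small once every training point is classified correctly? For linear models there is little to gain in the worst case, since standard GD already attains an essentially optimal test error in polynomial time (Shamir 2021).

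We show that for neural networks the gain can be exponential. A wide network fits its training set while it still behaves like a kernel method. Feature learning requires a much larger movement of the weights, and this movement must take place when the gradient is already exponentially small. Standard GD needs exponential time to complete it. Normalized GD needs polynomial time.

### 1.2 Contributions

We analyze the whole discrete-time trajectory at finite width, with no assumptions on the iterates.

In Section 2.1 we show that the linear rate of normalized GD improves once the network has learned features. In Section 2.2 we prove our main result: the test error falls from chance level to nearly zero at the iteration
$$T_\star=\frac{\sqrt m\,\log(1/\rho)}{\kappa\,\eta\,\rho^2}$$
and never rises again. Here $\rho$ is the norm of the cluster means, $\eta$ is the base step-size, and $\kappa$ is an explicit constant of the activation.

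In Section 2.3 we show that an exponentially small training loss is both necessary and sufficient for generalization, under every step-size schedule in the descent regime. This gives an exponential lower bound for standard GD. To our knowledge, it is the first exponential separation between the times that normalized and standard GD need to reach small test error with a nonlinear network.

### 1.3 Prior Works

Normalized GD on two-layer networks was analyzed by Taheri and Thrampoulidis (2023), and with large step-sizes by Zhang et al. (2025). Their guarantees for non-convex networks concern the training loss. Lyu and Li (2020) proved that the normalized margin of a homogeneous network improves after interpolation, and Cai et al. (2024) extended this to nearly homogeneous two-layer networks. These results do not say whether, or when, a network that has memorized its data reaches a margin large enough to generalize.

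Wide networks initially follow their tangent model (Jacot et al. 2018; Chizat et al. 2019). The closest conceptual precedent for our work is Moroshko et al. (2020). They showed for diagonal *linear* networks that leaving the kernel regime can require an extremely small exponential loss.

A late passage from kernel behavior to feature learning is also a leading explanation of grokking (Power et al. 2022; Kumar et al. 2024; Mohamadi et al. 2024). Lyu et al. (2024) proved such a passage with weight decay. Their description of the late phase is through KKT conditions, and their end-to-end examples are diagonal linear networks and matrix completion. Weight decay also drives the analyses of Xu, Vardi and Safran (2026) and Kim (2026). Montanari and Wang (2026) study thresholds for feature learning through dynamical mean-field theory.

XOR is a standard problem on which networks outperform kernels (Wei et al. 2019; Refinetti et al. 2021). The trajectory analyses of Frei et al. (2023), Glasgow (2024) and Xu et al. (2024) start from small initialization. The closest is Xu et al. (2024), who prove grokking for ReLU networks and allow label noise. They require a signal-to-noise ratio of order at least $n^{0.51}\sqrt d$ and cover $\sqrt n$ iterations, during which all samples have nearly equal loss derivatives. In our setting the signal-to-noise ratio may be polylogarithmic. Features form when the loss is exponentially small, so the relative weights of the samples are extremely sensitive to the parameters. Controlling these weights is the main difficulty.

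Our proofs build on four known ideas:

- Normalized GD performs multiplicative updates on the sample weights (Ji and Telgarsky 2021).
- In high dimension every sample is a support vector (Hsu et al. 2021).
- An auxiliary trajectory can be made independent of the signs of the signal (Chen et al. 2019).
- Margin monotonicity follows from a radial-tangential decomposition (Lyu and Li 2020; Cai et al. 2024).

### Notation

We write $|\cdot|$ and $x\cdot x'$ for the Euclidean norm and inner product, and set $\Lambda=\log d$. Vectors indexed by the $n$ samples carry the normalized inner product $\langle v,v'\rangle=\frac1n\sum_iv_iv_i'$ and its norm $\|v\|$. The average over the $m$ neurons is $\operatorname{avg}_j$. A symbol without its neuron index denotes the whole family, and its norm is the root mean square over $j$. For example, $\|s\|^2=\operatorname{avg}_j|s_j|^2$ when $s_j\in\mathbb R^2$, and $\|z\|^2=\operatorname{avg}_j\|z_j\|^2$ when $z_j\in\mathbb R^n$. In weight space we use $\langle A,A'\rangle=\frac1n\operatorname{avg}_jA_j\cdot A_j'$ and its norm.

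The positive constants $c,C,C_1,C_2,\dots$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the activation. "With high probability" means with probability at least $1-e^{-c\Lambda^2}$ over the training set and the initialization.

### 1.4 Problem Setup

A sample $(x,y)$ is generated by choosing $\mu$ uniformly from $\{\pm e_1,\pm e_2\}$ and setting
$$x\sim\mathcal N(\rho\mu,\,I_d/d),\qquad y=y_\mu:=\begin{cases}+1&\mu=\pm e_1,\\-1&\mu=\pm e_2.\end{cases}$$
Training is rotation invariant, so the choice of axes is immaterial. The signal-to-noise ratio is $r=\rho^2d$, and the Bayes error is $e^{-\Theta(r)}$. Given $n$ independent samples, we minimize
$$F(w)=\frac1n\sum_{i=1}^ne^{-y_i\Phi(w,x_i)},\qquad \Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(w_j\cdot x).\tag{1}$$
The signs $a_j\in\{\pm1\}$ are fixed. This is the model of Taheri and Thrampoulidis (2023), with the NTK output scale $1/\sqrt m$ in place of their $1/m$.

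We use the usual symmetric initialization. The neurons form $m/2$ independent pairs of *twins*, which share an initial weight $w_j^0\sim\mathcal N(0,I_d)$ and have opposite signs $a_j$. Thus $\Phi(w_0,\cdot)=0$. The test error is $\widetilde F_{0-1}(w)=\mathbb P(y\Phi(w,x)\le0)$.

**Assumption 1 (Activation function).** The function $\sigma$ is $C^3$, satisfies $0<\alpha\le\sigma'\le\ell$, and has bounded second and third derivatives. Moreover, $\sigma''$ is non-negative, even, non-increasing on $[0,\infty)$ and not identically zero, and $\int|u|\sigma''(u)\,du<\infty$.

The smoothed leaky-ReLU $\sigma(u)=\alpha u+(1-\alpha)\log(1+e^u)$ with $0<\alpha<1$ is an example. With $\mathsf g\sim\mathcal N(0,1)$, define
$$\bar\sigma(u)=\mathbb E\,\sigma(u+\mathsf g),\qquad \kappa=\tfrac12\bar\sigma''(0)>0,\qquad R=n\rho^2,\qquad \varepsilon=\sqrt{n/d}.$$
Note that $r=R/\varepsilon^2$.

**Assumption 2 (High-dimensional regime).** For a sufficiently large constant $C_0$ and sufficiently large $d$,
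$$r\le d^{1/10},\qquad \frac dr\,\Lambda^{C_0}\le n\le\frac d{\Lambda^{C_0}},\qquad d^4\le m\le e^{\Lambda^2}.$$

The constant $C_0$ is chosen after all the others. The assumption gives $\Lambda^{C_0}\le R\le r$, $\varepsilon^2\le\Lambda^{-C_0}$, $n\ge d^{9/10}$ and $d^{-1/2}\le\rho\le d^{-9/20}$.

**Normalized and standard GD.** The iterates are
$$w_{t+1}=w_t-\eta_t\nabla F(w_t).\tag{2}$$
Normalized GD uses $\eta_t=\eta/F(w_t)$, and standard GD uses $\eta_t=\eta$. Throughout, $0<\eta\le\eta_0$, where $\eta_0\le1$ is a small constant depending only on $\sigma$.

## 2 Main Results

Assumptions 1 and 2 are in force from now on. The following definition lets us treat both algorithms together.

**Definition 1 (Admissible schedule).** A possibly data-dependent sequence $(\eta_t)$ is admissible if $0<\eta_tF(w_t)\le\eta_0$ for all $t$.

Admissible steps decrease the loss (Appendix A.2), and $F(w_0)=1$. Hence both algorithms are admissible. All statements below hold on one event of high probability, simultaneously for all admissible schedules and all iterations. We set
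$$T_\star=\frac{\sqrt m\,\log(1/\rho)}{\kappa\eta\rho^2},\qquad \delta=\frac{\log r}{\log(1/\rho)}\le\frac29 .$$

### 2.1 Convergence of the Training Loss

**Theorem 1 (Two linear rates).** *With high probability, normalized GD satisfies the following.*

*(i) For all $t$, $F(w_{t+1})\le e^{-c\eta/n}F(w_t)$. In particular, the training error is zero for all $t\ge Cn\log n/\eta$.*

*(ii) For all $t\ge T_\star$,*
$$|\nabla F(w_t)|\ge\rho\Lambda^{-C}F(w_t),\qquad F(w_{t+1})\le e^{-\eta\rho^2\Lambda^{-C}}F(w_t).$$

*Remark 1.* Since $n\ll d$, the noise makes the training set linearly separable. Part (i) is therefore essentially the result of Taheri and Thrampoulidis (2023), and its rate is that of memorization. The self lower-bound on the gradient in part (ii) comes from learned features. It improves the exponent by a factor $R\Lambda^{-C}$ and removes the dependence on $n$.

### 2.2 Generalization Error

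**Theorem 2 (Test error of normalized GD).** *With high probability, normalized GD satisfies the following.*

*(i) For all $t\le(1-\delta)T_\star$, we have $\widetilde F_{0-1}(w_t)\ge\frac14-C\sqrt\varepsilon$. If in addition $t\ge\kappa T_\star/\log(1/\rho)$, then*
$$\widetilde F_{0-1}(w_t)\ge\tfrac12-C\sqrt\varepsilon .$$

*(ii) For all $t\ge T_\star$,*
$$\widetilde F_{0-1}(w_t)\le\exp(-r\Lambda^{-C}).$$

*Remark 2.* If $r=d^{o(1)}$, then $\delta=o(1)$, and the theorem determines the time of generalization including its leading constant. This time does not depend on $n$. The exponent in part (ii) is within a polylogarithmic factor of the Bayes exponent, and no early stopping is needed.

### 2.3 Standard GD and the Tangent Model

Let $\Phi_{\rm lin}(w,x)=\nabla_w\Phi(w_0,x)\cdot(w-w_0)$ be the tangent model.

**Theorem 3 (Exponential separation).** *With high probability, the following hold.*

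*(i) For every admissible schedule and every $t$,*
$$F(w_t)\ge e^{-c\sqrt m\,\Lambda/R}\ \Longrightarrow\ \widetilde F_{0-1}(w_t)\ge\tfrac14-C\sqrt\varepsilon,$$
$$F(w_t)<e^{-\sqrt m/\Lambda^4}\ \Longrightarrow\ \widetilde F_{0-1}(w_t)\le\exp(-r\Lambda^{-C}).$$

*(ii) Standard GD has test error at least $\frac14-C\sqrt\varepsilon$ for all $t\le\exp(c\sqrt m\,\Lambda/R)$.*

*(iii) If $\Phi_{\rm lin}$ is trained from $w_0$ on the exponential loss by GD with arbitrary positive step-sizes, then every iterate has test error at least $\frac14-C\sqrt\varepsilon$.*

For example, take $r=\mathrm{polylog}(d)$, $m\asymp d^4$ and $\eta=\eta_0$. Normalized GD then learns from $o(d)$ samples in $O(d^3)$ iterations. Standard GD needs $\exp(d^2/\mathrm{polylog}(d))$ iterations on the same samples. Theorems 1–3 are proved in Appendix C.

### 2.4 Dynamics of the Hidden Layer

We now state the five lemmas behind the theorems. Their proofs are in Appendix B.

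Write $x_i=(\rho\zeta_i,\xi_i)$ with $\zeta_i\in\mathbb R^2$, and regard the cluster center $\mu_i$ as a vector in $\mathbb R^2$. Then $\zeta_i\sim\mathcal N(\mu_i,I/r)$, and $\xi_i$ is independent of $(\mu_i,\zeta_i)$. Let $\Xi$ have rows $\xi_i$, and put $Y=\operatorname{diag}(y_i)$ and $G=Y\Xi\Xi^\top Y$. Split each neuron as $w_j=(s_j/\rho,\tilde w_j)$ and let $z_j=\Xi\tilde w_j$. The pre-activations are
$$u_{ij}=s_j\cdot\zeta_i+z_{ij}.$$
With $\lambda=\sqrt m$ and $f=\Phi/\lambda$, define the margins, the soft margin and the sample weights by
$$M_i=y_if(w,x_i),\qquad\gamma=-\lambda^{-1}\log F,\qquad p_i=e^{-\lambda(M_i-\gamma)}.$$
Thus $\langle p,\mathbf 1\rangle=1$. For our inner product on weight space, the gradient of $\gamma$ is $g_j=a_j\sum_ip_iy_i\sigma'(u_{ij})x_i$. The update (2) becomes
$$w_{t+1}=w_t+h_tg_t,\qquad h_t=\frac{\eta_tF(w_t)}{n\lambda}\le\frac{\eta_0}{n\lambda}.\tag{3}$$

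We often omit $t$. Superscripts $0$ and $+$ denote values at initialization and at the next step, and $\sum_{<t}$ is a sum over the steps before $t$. Let $D(v)=\operatorname{diag}(\sigma'(v_i))$ and
$$K(u)=\operatorname{avg}_jD(u_j)GD(u_j),\qquad b_j(v)=\frac1n\sum_iv_iy_i\sigma'(u_{ij})\zeta_i,\qquad B_j=b_j(p).$$
A direct calculation gives
$$s_j^+=s_j+hRa_jB_j,\qquad z_j^+=z_j+ha_jYGD(u_j)p,\qquad\|g\|^2=\langle p,K(u)p\rangle+R\|B\|^2.\tag{4}$$

The natural clock is $\tau_t=\sum_{<t}h$. We also set $N_t=\|w_t-w_0\|$ and
$$S_t=\rho\,e^{\kappa R\tau_t},\qquad\tau_\star=\frac{\log(1/\rho)}{\kappa R},\qquad\bar\tau=2\tau_\star\asymp\frac\Lambda R,\qquad\omega=\Lambda^2\big(\varepsilon+R^{-1/2}\big).$$
By the choice of $C_0$, we have $\omega\le\Lambda^{-2}$.

The signal $s$ starts at size $\rho$, so even a polynomially small bias in $p$ could overwhelm it. We therefore compare $p$ with the weights of an auxiliary system that sees no signal. For $Z=(Z_j)$, let $\pi(Z)$ be the unique vector with $K(Z)\pi\in\mathbb R\mathbf 1$ and $\langle\pi,\mathbf 1\rangle=1$. Define $\bar z(\tau)$ and $\pi(\tau)=\pi(\bar z(\tau))$ by
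$$\dot{\bar z}_j=a_jYGD(\bar z_j)\pi,\qquad\bar z(0)=z^0.\tag{5}$$
This system raises all training margins at the same speed using only the noise.

**Lemma 4 (Signal-free dynamics).** *With high probability, for all $\tau\le\bar\tau$ and all $j$,*
$$\|\pi-\mathbf 1\|\le\omega,\qquad\|\pi-\mathbf 1\|_\infty\le\tfrac12,\qquad\|\dot\pi\|_\infty+\|\dot{\bar z}_j\|_\infty+\|\ddot{\bar z}_j\|_\infty\le C,$$
$$\Big|\frac1n\sum_i\pi_iy_i\sigma'(\bar z_{ij})\zeta_i\Big|\le\omega\rho .$$

The remaining lemmas are deterministic on this event and the event of Appendix A.1. The first is a regret bound for $p$ against the moving comparator $\pi=\pi(\tau_t)$.

**Lemma 5 (Growth of the signal).** *If $\tau_t\le\bar\tau$, then at step $t$,*
$$\|s\|\le CS_t,\qquad\|z-\bar z(\tau_t)\|+\sum_{<t}h\|p-\pi\|\le CS_t/\sqrt R .$$

The next two lemmas show that the changing sample weights can neither prevent feature learning nor undo it.

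**Lemma 6 (Escape from the kernel regime).** *If $\tau_t\ge\tau_\star$, then $\gamma_t>\Lambda^{-4}$.*

**Lemma 7 (Persistence of the margin).** *If $\gamma_t>\Lambda^{-4}$, then $\gamma_t/N_t\ge\sqrt R\,\Lambda^{-C}$ and $\|g_t\|\ge\sqrt R\,\Lambda^{-C}$.*

Finally, as long as the signal is small, memorized noise dominates the prediction on a fresh sample.

**Lemma 8 (Memorization does not generalize).** *Suppose $w_j=w_j^0+a_j\sum_i\beta_{ij}y_ix_i$, where $\alpha q_i\le\beta_{ij}\le\ell q_i$ for a non-negative vector $q$ with $0<\|q\|\le1$. If $\|s\|=O(1/r)$, then $\widetilde F_{0-1}(w)\ge\frac14-C\sqrt\varepsilon$. If also $\|q\|\ge1/R$, then $\widetilde F_{0-1}(w)\ge\frac12-C\sqrt\varepsilon$.*

## 3 Conclusions

On the XOR mixture, a wide two-layer network generalizes only after its training loss has become exponentially small. The linear convergence of normalized GD thus makes the difference between polynomial and exponential learning time.

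Our analysis uses fewer samples than dimensions, a smooth leaky activation and a fixed second layer. The lower bound for standard GD covers step-sizes up to the constant $\eta_0$, and makes no claim about step-sizes that grow with $d$ or $m$. Extending Lemma 4 to $n\gg d$, where the noise Gram matrix is singular, would be a first step toward higher-order parities.

## References

- Boucheron, S.; Lugosi, G.; Massart, P. 2013. *Concentration Inequalities.* Oxford University Press.
- Cai, Y.; Wu, J.; Mei, S.; Lindsey, M.; Bartlett, P. 2024. Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. *NeurIPS.*
- Chen, Y.; Chi, Y.; Fan, J.; Ma, C. 2019. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Mathematical Programming.*
- Chizat, L.; Oyallon, E.; Bach, F. 2019. On lazy training in differentiable programming. *NeurIPS.*
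- Frei, S.; Chatterji, N.; Bartlett, P. 2023. Random feature amplification: Feature learning and generalization in neural networks. *JMLR.*
- Glasgow, M. 2024. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. *ICLR.*
- Hsu, D.; Muthukumar, V.; Xu, J. 2021. On the proliferation of support vectors in high dimensions. *AISTATS.*
- Jacot, A.; Gabriel, F.; Hongler, C. 2018. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS.*
- Ji, Z.; Telgarsky, M. 2021. Characterizing the implicit bias via a primal-dual analysis. *ALT.*
- Kim, T. 2026. Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.
- Kumar, T.; Bordelon, B.; Gershman, S.; Pehlevan, C. 2024. Grokking as the transition from lazy to rich training dynamics. *ICLR.*
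- Lyu, K.; Jin, J.; Li, Z.; Du, S.; Lee, J.; Hu, W. 2024. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR.*
- Lyu, K.; Li, J. 2020. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR.*
- Mohamadi, M. A.; Li, Z.; Wu, L.; Sutherland, D. 2024. Why do you grok? A theoretical analysis of grokking modular addition. *ICML.*
- Montanari, A.; Wang, Z. 2026. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- Moroshko, E.; et al. 2020. Implicit bias in deep linear classification: Initialization scale vs training accuracy. *NeurIPS.*
- Nacson, M. S.; et al. 2019. Convergence of gradient descent on separable data. *AISTATS.*
- Power, A.; et al. 2022. Grokking: Generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- Refinetti, M.; Goldt, S.; Krzakala, F.; Zdeborová, L. 2021. Classifying high-dimensional Gaussian mixtures: Where kernel methods fail and neural networks succeed. *ICML.*
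- Shamir, O. 2021. Gradient methods never overfit on separable data. *JMLR.*
- Taheri, H.; Thrampoulidis, C. 2023. Fast convergence in learning two-layer neural networks with separable data. *AAAI.* arXiv:2305.13471.
- Vershynin, R. 2010. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Wei, C.; Lee, J.; Liu, Q.; Ma, T. 2019. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS.*
- Xu, M.; Vardi, G.; Safran, I. 2026. To grok grokking: Provable grokking in ridge regression. arXiv:2601.19791.
- Xu, Z.; Wang, Y.; Frei, S.; Vardi, G.; Hu, W. 2024. Benign overfitting and grokking in ReLU networks for XOR cluster data. *ICLR.*
- Zhang, R.; Wu, J.; Lin, L.; Bartlett, P. 2025. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105.

# Appendix

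## A Preliminaries

### A.1 The activation and the good event

Assumption 1 implies
$$|u\sigma'(u)-\sigma(u)|\le C,\quad u^2\sigma''(u)\le C,\quad0\le\bar\sigma''\le2\kappa,\quad\bar\sigma'(u)+\bar\sigma'(-u)=2\bar\sigma'(0).\tag{6}$$
For the first two, note that $(u\sigma'-\sigma)'=u\sigma''$ is integrable and that $u^2\sigma''(u)\le2\int_0^{|u|}v\sigma''(v)\,dv$. For the last two, $\bar\sigma''$ is the convolution of two even unimodal functions, so it is even and largest at $0$.

We use the following standard facts (Boucheron et al. 2013; Vershynin 2010).

- An $L$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\operatorname{Var}\varphi\le L^2$ and $\mathbb P(\varphi-\mathbb E\varphi\ge a)\le e^{-a^2/2L^2}$.
- The singular values of a standard Gaussian $k\times l$ matrix, $k\le l$, lie within $\sqrt k+a$ of $\sqrt l$, except with probability $2e^{-a^2/2}$.
- Hoeffding's lemma: a variable $X$ with range of length $L$ satisfies $\log\mathbb Ee^X\le\mathbb EX+L^2/8$. We also use the resulting tail bound for sums, and its sub-Gaussian version.

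A sub-Gaussian deviation of $C\Lambda$ units has probability at most $e^{-3\Lambda^2}$, which permits union bounds over $m\,d^{C}$ events. With high probability, the following hold for all $i$ and $j$.

**(E1)** Each cluster has $n/4+O(\Lambda\sqrt n)$ samples. Also $\|G-I\|_{\rm op}\le C\varepsilon$, $\big||\xi_i|-1\big|\le C\Lambda/\sqrt d$ and $|\zeta_i-\mu_i|\le C\Lambda/\sqrt r$.

**(E2)** We have $\operatorname{avg}_jw_j^0w_j^{0\top}\preceq2I$, $\big||w_j^0|-\sqrt d\big|\le C\Lambda$ and $|s_j^0|\le C\rho\Lambda$. For $k=1,2$, at least a tenth of the twin pairs have $s^0_{jk}\ge\rho$, and at least a tenth have $s^0_{jk}\le-\rho$.

**(E3)** $\big|\operatorname{avg}_j\sigma'(z_{ij}^0)^2-\mathbb E\sigma'(\mathsf g)^2\big|\le\varepsilon$.

**(E4)** For each cluster, each $u\in\mathbb R$ and $\nu\in\{1,2\}$, the mean of $\sigma^{(\nu)}(u+z^0_{ij})$ over the samples $i$ of the cluster is $\bar\sigma^{(\nu)}(u)+O(\Lambda/\sqrt n)$.

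**(E5)** For all $v\in\mathbb R^n$, with $\sigma'$ applied entrywise,
$$\operatorname{avg}_j\sup_{|u|\le\Lambda^2}\big\langle v,\ \sigma'(u+z_j^0)-\bar\sigma'(u)\big\rangle^2\le C\Lambda^2\|v\|^2/n .$$

Properties (E1)–(E3) follow directly from the standard facts. For the other two, condition on a training set satisfying (E1). Then $\sum_iv_i\sigma^{(\nu)}(u+z^0_{ij})$ is $C|v|$-Lipschitz in $w_j^0$, and
$$\mathbb E\,\sigma^{(\nu)}(u+z_{ij}^0)=\bar\sigma^{(\nu)}(u)+O(\Lambda/\sqrt d).$$
This gives (E4) on a grid of mesh $1/d$ in $[-d,d]$, and hence on the whole interval. Outside the interval, both quantities are within $C/d$ of their common limits at $\pm\infty$, by (6).

For (E5), bound the supremum of a squared function $\varphi^2$ by $C\int_{-\Lambda^2}^{\Lambda^2}(\varphi^2+\varphi'^2)$. The result is $v^\top A_jv/n^2$ for matrices $A_j$ that are independent across pairs and have entries $O(\Lambda^2)$. The variance and bias bounds above give $\|\mathbb EA_j\|_{\rm op}\le C\Lambda^2(1+\varepsilon^2\Lambda^2)\le C\Lambda^2$. Entrywise concentration gives $\|\operatorname{avg}_jA_j-\mathbb EA_1\|_{\rm op}\le Cn\Lambda^3/\sqrt m\le1$. This proves (E5).

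### A.2 Descent

Put $\iota=\lambda^{-1}\log n$. Since $M_i=\gamma-\lambda^{-1}\log p_i$ and $p_i\le n$, Jensen's inequality gives
$$\gamma-\iota\le\min_iM_i\le\langle p,M\rangle\le\gamma\le\langle\mathbf 1,M\rangle.\tag{7}$$
By (E1), (E2) and (4), at every $w$,
$$\tfrac{\alpha^2}2I\preceq K\preceq2\ell^2I,\quad1\le\|p\|\le C\|g\|,\quad\|s^0\|\le2\rho,\quad\|s-s^0\|\le\sqrt R\,N,\quad\|z-z^0\|\le2N.\tag{8}$$

Let $\operatorname{Var}_p$ denote variance when $i$ has law $p_i/n$, and let $\nabla M_i[A]$ denote a directional derivative. Differentiating $\gamma$ twice gives $-\nabla^2\gamma(w)[A,A]\le\mathcal Q_w(A)$, where
$$\mathcal Q_w(A):=\lambda\operatorname{Var}_p\big(\nabla M_i[A]\big)+\frac1n\sum_ip_i\operatorname{avg}_j\sigma''(u_{ij})(A_j\cdot x_i)^2\le C\lambda n\|A\|^2.\tag{9}$$
The quadratic form $\mathcal Q_w$ is positive semidefinite.

Let $P_t=\sum_{<t}h\|g\|$ be the path length. For small $\eta_0$, Taylor's theorem, (3), (9) and Cauchy–Schwarz give
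$$\gamma^+-\gamma\ge\tfrac12h\|g\|^2\ge ch,\qquad\gamma_t\ge c\tau_t,\qquad N_t\le P_t\le\sqrt{2\tau_t\gamma_t}.\tag{10}$$
Since $|g_j|\le Cn$ at every $w$, we also have $\gamma^+-\gamma\le Cnh\le C/\lambda$. Since $|B_j|\le C$, we have
$$|s_j|\le C\Lambda\quad\text{whenever }\tau_t\le\bar\tau.\tag{11}$$

### A.3 Cluster margins

Define $\bar M_\mu=y_\mu\operatorname{avg}_ja_j\bar\sigma(s_j\cdot\mu)$. For every $w$ and every cluster $\mu$,
$$\bar M_\mu\ge\gamma-CN-C\Lambda/\sqrt d.\tag{12}$$

To see this, start from the mean of $M_i$ over the cluster, which is at least $\gamma-\iota$. Replacing $z$ by $z^0$ changes it by at most $CN$. Replacing $\zeta_i$ by $\mu$ changes it by at most $C\|s\|\Lambda/\sqrt r$. By (E4), the cluster mean of $\sigma(s_j\cdot\mu+z^0_{ij})-\sigma(z^0_{ij})$ equals $\bar\sigma(s_j\cdot\mu)-\bar\sigma(0)+O(|s_j|\Lambda/\sqrt n)$, and the subtracted terms cancel between twins. Finally, $n\ge r$, and (8) gives $\|s\|\Lambda/\sqrt r\le2\Lambda/\sqrt d+\varepsilon\Lambda N$.

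## B Proofs for Section 2.4

### B.1 Proof of Lemma 4

The plan is to turn bounds in $\|\cdot\|$ into entrywise bounds by exchangeability and Gaussian concentration. The required Lipschitz estimates themselves use entrywise bounds, so we proceed by continuation.

Fix labels with at least $n/4$ samples in each class, and an initialization satisfying (E2). Let $\mathcal G$ be the set of $\Xi$ satisfying $\|G-I\|_{\rm op}\le C\varepsilon$ and (E3). For $\theta\in[-1,\bar\tau]$, define a *state*
$$(Z,E)=\begin{cases}\big(z^0,(1+\theta)(G-I)\big)&\theta\le0,\\ \big(\bar z(\theta),G-I\big)&\theta\ge0.\end{cases}$$
For a state, put $D_j=D(Z_j)$ and $K=\operatorname{avg}_jD_j(I+E)D_j$, and define $\pi$ from $K$ as before. Define further
$$\dot Z_j=a_jY(I+E)D_j\pi,\qquad\dot D_j=\operatorname{diag}\big(\sigma''(Z_{ij})\dot Z_{ij}\big),$$
$$\dot K=\operatorname{avg}_j\big[\dot D_j(I+E)D_j+D_j(I+E)\dot D_j\big].$$
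Let $\dot\pi$ solve $K\dot\pi+\dot K\pi\in\mathbb R\mathbf 1$ and $\langle\dot\pi,\mathbf 1\rangle=0$. For $\theta\ge0$, the dotted quantities are the derivatives along (5).

Call the state *flat* if $\|\dot\pi\|_\infty\le C_*$ and, for all $j$, the vectors
$$\pi-\mathbf 1,\qquad ED_j\pi,\qquad E\dot D_j\pi,\qquad ED_j\dot\pi\tag{13}$$
have entries of size at most $1/2$. Let $\mathcal G_\theta\subseteq\mathcal G$ be the set on which all states up to $\theta$ are flat.

*Step 1: bounds in $\|\cdot\|$.* Since $\langle\pi,K\pi\rangle=\langle\mathbf 1,K\pi\rangle$, every state has $\|\pi\|\le C$. So (5) has a global solution, and $\|Z_j-z_j^0\|\le C\bar\tau$. By (E3), $K\mathbf 1$ is within $C(\varepsilon+\bar\tau)$ of a constant vector. Pairing $K(\pi-\mathbf 1)$ with $\pi-\mathbf 1$ gives
$$\|\pi-\mathbf 1\|\le C(\varepsilon+\bar\tau)\le\omega.$$

In a flat state, $\dot D_j$ has bounded entries. Hence $\|\dot\pi\|\le C\|\dot K\pi\|\le C_1$, with $C_1$ independent of $C_*$. The last three vectors in (13) then have norm $O(\varepsilon)$.

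At $\theta=-1$ all matrices are diagonal. There $\|\pi-\mathbf 1\|_\infty\le C\varepsilon$ and, after enlarging $C_1$, $\|\dot\pi\|_\infty\le C_1$. We set $C_*=4C_1+4$, so that $\mathcal G_{-1}=\mathcal G$.

*Step 2: Lipschitz dependence on $\Xi$.* For any two pairs $(Z,E)$ and $(Z',E')$,
$$(K'-K)v=\operatorname{avg}_j\big[(D_j'-D_j)(I+E)D_jv+D_j'(E'-E)D_jv+D_j'(I+E')(D_j'-D_j)v\big].$$
If $v$ and all $(I+E)D_jv$ have bounded entries and $\|E'\|_{\rm op}\le1$, it follows that
$$\|(K'-K)v\|\le C\big(\|Z'-Z\|+\|E'-E\|_{\rm op}\big).\tag{14}$$

Take $\Xi,\Xi'\in\mathcal G_\theta$ at Frobenius distance $\vartheta$, and write $[\cdot]$ for the difference between the corresponding quantities. We have $\|[E]\|_{\rm op}\le C\vartheta$. By (E2), $\|[z^0]\|\le\vartheta$ and $\|[z_j^0]\|\le2\vartheta/\varepsilon$.

The vector $K'[\pi]+[K]\pi$ is constant. Pairing it with $[\pi]$ and using (14) gives $\|[\pi]\|\le C(\vartheta+\|[Z]\|)$. Also $\|[\dot Z_j]\|\le C(\vartheta+\|[\pi]\|+\|[Z_j]\|)$. Apply Grönwall's inequality, first to the whole family and then to each neuron:
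$$\|[Z]\|+\|[\pi]\|\le C\vartheta,\qquad\|[Z_j]\|\le C\vartheta/\varepsilon .$$

By flatness, the vectors $D_j\pi$, $\dot D_j\mathbf 1$ and $\dot D_j\pi$ change by at most $C(\vartheta+\|[Z_j]\|)$. The vector $\dot K\pi$ is an average of entrywise products of vectors with bounded entries, so $\|[\dot K\pi]\|\le C\vartheta$. Arguing as for $\pi$, and using (14) with $v=\dot\pi$,
$$\|[\dot\pi]\|\le C\big(\|[K]\dot\pi\|+\|[\dot K\pi]\|\big)\le C\vartheta .$$
Thus $D_j\dot\pi$ also changes by at most $C\vartheta/\varepsilon$. Multiplication by $E$ cancels the factor $1/\varepsilon$. We conclude that $\dot\pi$ and all vectors in (13) are $C$-Lipschitz on $\mathcal G_\theta$, from the Frobenius norm to $\|\cdot\|$.

*Step 3: entrywise bounds.* Let $v$ be one of these vectors at parameter $\theta$, and suppose $\mathcal G_\theta$ is non-empty. Extend its coordinates to all $\Xi$ by
$$\hat v_i(\Xi)=\inf_{\Xi'\in\mathcal G_\theta}\big\{v_i(\Xi')+C\sqrt n\,|\Xi-\Xi'|_F\big\}.$$
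The set $\mathcal G_\theta$ is invariant under permutations of rows within a class, and $v$ is equivariant under them. Hence $\mathbb E\hat v_i$ depends only on $y_i$.

The entries of $\Xi$ have variance $1/d$. Gaussian concentration therefore gives $|\hat v_i-\mathbb E\hat v_i|\le C\varepsilon\Lambda$ for all $i$, except with probability $2ne^{-3\Lambda^2}$. Each class contains an index with $|v_i|\le2\|v\|$. So on $\mathcal G_\theta$, outside the exceptional event,
$$\|v\|_\infty\le2\|v\|+C\varepsilon\Lambda .$$
By Step 1, the flatness inequalities then hold at $\theta$ with a factor of two to spare.

On $\mathcal G$, all these vectors are $n^C$-Lipschitz in $\theta$ for the maximum norm. Indeed, $K^{-1}$ is bounded, the entries of $\dot Z_j$ are $O(\sqrt n)$, the functions $\sigma'$ and $\sigma''$ are bounded and Lipschitz, and different neurons are combined only by averaging. Induction along a grid of mesh $n^{-C-1}$, with a union bound over the grid and the neurons, gives $\mathbb P(\mathcal G\setminus\mathcal G_{\bar\tau})\le e^{-\Lambda^2}$. Since $\ddot{\bar z}_j=a_jYG(\dot D_j\pi+D_j\dot\pi)$, flatness proves the first line of the lemma.

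*Step 4: the signs of the signal.* The system (5) depends only on $(\Xi,y,w_0)$. Conditionally on these, the $\zeta_i$ are independent, centered and uniformly sub-Gaussian. The coefficients $\pi_iy_i\sigma'(\bar z_{ij})$ are bounded and $C$-Lipschitz in $\tau$. A union bound over $j$ and a grid of mesh $1/n$ bounds the sum in the lemma by $C\Lambda/\sqrt n=C\Lambda\rho/\sqrt R\le\omega\rho$. ∎

### B.2 Proof of Lemma 5

At step $t$, the quantities $\pi$ and $\bar z$ are evaluated at $\tau_t$. Define $V\ge0$ and $U$ by
$$V^2=R\|B\|^2+\tfrac{\alpha^2}2\|p-\pi\|^2,\qquad U_t=2\rho+\sqrt R\sum_{<t}hV .$$
Then $\|s\|\le U$ and $\sum_{<t}h\|p-\pi\|\le CU_t/\sqrt R$. By (4), (5) and Lemma 4,
$$\|z^+-\bar z^+\|\le\|z-\bar z\|+Ch\big(\|p-\pi\|+\|s\|+\|z-\bar z\|+h\big).$$
Since $h\le\rho$ and $\bar\tau\le R^{-1/2}$, this gives $\|z-\bar z\|\le CU/\sqrt R$. It remains to prove $U_t\le CS_t$.

*Step 1: the drift under $\pi$.* For $s\in\mathbb R^2$, let $\psi(s)=\frac14\sum_\mu y_\mu\bar\sigma'(s\cdot\mu)\mu$. Then $\psi(0)=0$, and the Jacobian of $\psi$ is $\frac12\operatorname{diag}\big(\bar\sigma''(s\cdot e_1),-\bar\sigma''(s\cdot e_2)\big)$. By (6), $|\psi(s)|\le\kappa|s|$.

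Consider the map
$$s\mapsto\frac1n\sum_i\pi_iy_i\sigma'(s\cdot\zeta_i+\bar z_{ij})\zeta_i.$$
By Lemma 4, its value at $0$ has size at most $\omega\rho$. For $|s|\le C\Lambda$, its Jacobian is within $C\omega$ of that of $\psi$. Indeed, replacing $\pi$ by $\mathbf 1$, $\bar z_j$ by $z_j^0$ and $\zeta_i$ by $\mu_i$ costs $C\omega$, $C\bar\tau$ and $C\Lambda^2/\sqrt r$ respectively, and then (E1) and (E4) apply. Using (11), we obtain
$$|b_j(\pi)-\psi(s_j)|\le C\big(\omega|s_j|+\omega\rho+\|z_j-\bar z_j\|\big),\qquad\|b(\pi)\|\le\kappa(1+C\omega)U.\tag{15}$$

*Step 2: a regret inequality.* Let $H=\langle\pi,M-(\gamma-\iota)\mathbf 1\rangle$. By (7), the vector paired with $\pi$ is non-negative. Also $H_0=\iota\le\rho^2$.

One step changes each $u_{ij}$ by $O(hn)$. So $M^+-M=hv+O(h^2n^2)$ entrywise, where
$$v_i=(K(u)p)_i+Ry_i\operatorname{avg}_j\sigma'(u_{ij})\,\zeta_i\cdot B_j .$$
Apply (14) to the vector $\pi$, with $Z=\bar z$, $Z'=u$ and $E'=E$. It shows that $K(u)\pi$ is within $CU$ of the constant vector $K(\bar z)\pi$. Since $\langle p-\pi,\mathbf 1\rangle=0$,
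$$\begin{aligned}\langle p-\pi,v\rangle&\ge\tfrac{\alpha^2}2\|p-\pi\|^2-CU\|p-\pi\|+R\operatorname{avg}_j\big(B_j-b_j(\pi)\big)\cdot B_j\\&\ge\tfrac{3\alpha^2}8\|p-\pi\|^2-CU^2+\tfrac R2\big(\|B\|^2-\|b(\pi)\|^2\big).\end{aligned}$$
For the same reason, the oscillation $\operatorname{osc}v=\max_iv_i-\min_iv_i$ is at most $C\sqrt n\,(\|p-\pi\|+U)+CR\|B\|$. Hoeffding's lemma gives
$$\gamma^+-\gamma=-\lambda^{-1}\log\big\langle p,e^{-\lambda(M^+-M)}\big\rangle\ge\langle p,M^+-M\rangle-\tfrac\lambda8\operatorname{osc}(M^+-M)^2 .$$
Now use $\lambda h\le\eta_0/n$, $hn^2\le\rho^2\le U^2$ and (15). For small $\eta_0$,
$$\begin{aligned}\langle\pi,M^+-M\rangle-(\gamma^+-\gamma)&\le-h\langle p-\pi,v\rangle+C\eta_0h\big(\|p-\pi\|^2+\rho^2R\|B\|^2\big)+ChU^2\\&\le-\tfrac h2(1-\omega)V^2+\tfrac h2(1+C\omega)\kappa^2RU^2.\end{aligned}\tag{16}$$

*Step 3: a Lyapunov function.* By Young's inequality and $\kappa hR\le\omega$,
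$$\tfrac\kappa2\big((U^+)^2-U^2\big)=h\kappa\sqrt R\,UV+\tfrac\kappa2h^2RV^2\le\tfrac h2(1-\omega)V^2+\frac{h\kappa^2RU^2}{2(1-2\omega)} .$$
Adding this to (16) cancels the terms in $V^2$. Lemma 4 gives $\pi^+\le(1+Ch)\pi$ entrywise. Hence $J=H+\frac\kappa2U^2$ satisfies
$$J^+\le(1+Ch)\big(1+2\kappa Rh(1+C\omega)\big)J .$$
Since $J_0\le C\rho^2$ and $\omega R\bar\tau\le C$, we get $J_t\le CS_t^2$. Thus $U_t\le CS_t$. ∎

### B.3 Proof of Lemma 6

Let $t_\star$ be the first step with $\tau_{t_\star}\ge\tau_\star$. Since $\gamma$ increases, it suffices to rule out $\gamma_{t_\star}\le\Lambda^{-4}$. Assume this inequality and consider only $t\le t_\star$. Call a step *early* if $S_t\le R^{-1/2}$, and *late* otherwise.

Fix $k\in\{1,2\}$ and let $\mathcal J_k=\{j:a_j=y_{e_k}\}$. Put $Q_k(v)=\frac1n\sum_{i:\mu_i=\pm e_k}v_i$ and $Q_k=Q_k(p)$, so that $Q_1+Q_2=1$. We will show that the neurons of $\mathcal J_k$ spread apart along $e_k$.

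*Step 1: a scalar recursion.* We claim that for $j\in\mathcal J_k$,
$$s_{jk}^+=s_{jk}+hR\big(Q_k\bar\sigma'(s_{jk})+b_\circ+\mathrm{err}_j\big),\tag{17}$$
where $b_\circ$ depends on the step but not on $j$. The root mean square of the errors over $\mathcal J_k$ satisfies
$$\|\mathrm{err}\|\le\begin{cases}C\omega\big(S_t+\|p-\pi\|/\sqrt R\big)&\text{at early steps},\\ C\|g\|\big(P_t+\omega/\sqrt R\big)&\text{at late steps}.\end{cases}\tag{18}$$

For any $v\in\mathbb R^n$, replace $z$ by $z^0$ and $\zeta_i$ by $\mu_i$ in $b_j(v)$. Then apply (E5) to the restrictions of $v$ to the clusters $\pm e_k$, which (11) permits. By the last identity in (6), the $k$th coordinate of $a_jb_j(v)$ is the sum of $Q_k(v)\bar\sigma'(s_{jk})$, a term independent of $j$, and a remainder. The root mean square of the remainder is at most
$$C\|v\|\big(\|z-z^0\|+\Lambda^2/\sqrt r\big)\le C\|v\|\big(\|z-z^0\|+\omega/\sqrt R\big).$$

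At late steps, take $v=p$ and use (8). At early steps, take $v=p-\pi$ and note that $\|z-z^0\|\le C\bar\tau+CS_t/\sqrt R\le C\omega/\sqrt R$. For the remaining part $\pi$, use (15) and $Q_k(\pi)=\frac12+O(\omega)$. They show that the $k$th coordinate of $a_jb_j(\pi)$ is $Q_k(\pi)(\bar\sigma'(s_{jk})-\bar\sigma'(0))$, up to an error of root mean square $C\omega S_t$. This proves (18).

*Step 2: the expansion factor.* Let $\kappa'=\frac12\min_{|u|\le1/\Lambda}\bar\sigma''(u)\ge\kappa-C/\Lambda$, and define
$$L_{k,t}=\rho\prod_{<t}(1+2\kappa'RhQ_k).$$
Since $R\bar\tau\le C\Lambda$ and $R^2\sum_{<t}h^2\le1$,
$$L_{k,t}\asymp\rho\exp\Big(2\kappa R\sum_{<t}hQ_k\Big),\qquad L_{1,t}L_{2,t}\asymp S_t^2.\tag{19}$$
Lemma 5 gives $R\sum_{<t}h|Q_k-\frac12|\le C\sqrt R\,S_t+C\omega\Lambda$. Hence $L_{k,t}\asymp S_t$ up to and including the first late step. Since $L_{k,t}$ is non-decreasing, $L_{k,t}\ge cR^{-1/2}$ at all late steps.

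*Step 3: the accumulated error.* We claim that
$$I_t:=\sum_{<t}\frac{hR\,\|\mathrm{err}\|}{L_k}\le C\Lambda^{-1/2}.\tag{20}$$
Split the early steps into $O(\Lambda)$ blocks on which $S_t$ varies by a factor of at most two. By (18) and Lemma 5, each block contributes $O(\omega)$. So the early steps contribute $O(\omega\Lambda)$.

For the late steps we argue by induction. Suppose that $I_t\le1$ at a late step $t$. Let $\bar s$ and $\mathrm{sd}_t$ be the mean and the standard deviation of $(s_{jk})_{j\in\mathcal J_k}$. The map $u\mapsto u+hRQ_k\bar\sigma'(u)$ is $(1+2\kappa RhQ_k)$-Lipschitz. So (17) and (19) give
$$\mathrm{sd}_t\le CL_{k,t}(1+I_t)\le CL_{k,t}.$$

The function $\varphi(u)=\bar\sigma'(-\bar s)\bar\sigma(u)+\bar\sigma'(\bar s)\bar\sigma(-u)$ is convex, has bounded second derivative, and is minimized at $\bar s$. Therefore
$$\bar\sigma'(-\bar s)\bar M_{e_k}+\bar\sigma'(\bar s)\bar M_{-e_k}=\frac1m\sum_{j\in\mathcal J_k}\varphi(s_{jk})-\frac1m\sum_{j\notin\mathcal J_k}\varphi(s_{jk})\le C\,\mathrm{sd}_t^2 .$$
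By (10) and (12), each $\bar M_\mu$ is at least $\gamma_t/2-C\bar\tau$. Since $\bar\sigma'\ge\alpha$ and $\bar\tau\le C\Lambda L_{k,t}^2$, we conclude that
$$\gamma_t\le C\Lambda L_{k,t}^2 .$$

Together with (18) and $P_t\le\sqrt{2\bar\tau\gamma_t}$, this bounds the contribution of step $t$ to $I$ by
$$C\Lambda\sqrt R\;h\|g\|+C\omega\sqrt{R\Lambda}\;\frac{h\|g\|}{\sqrt{\gamma_t}} .$$
The first terms sum to at most $C\Lambda\sqrt R\,P_{t_\star}\le C\Lambda^{3/2}\gamma_{t_\star}^{1/2}\le C\Lambda^{-1/2}$.

At late steps we have $\tau_t\ge c/R$, so $c/R\le\gamma_t\le1$, and one step at most doubles $\gamma$. By Cauchy–Schwarz and (10),
$$\sum_{\rm late}\frac{h\|g\|}{\sqrt\gamma}\le\Big(2\bar\tau\sum_{\rm late}\frac{\gamma^+-\gamma}\gamma\Big)^{1/2}\le C\sqrt{\bar\tau\Lambda}.$$
So the second terms sum to at most $C\omega\Lambda^{3/2}\le C\Lambda^{-1/2}$. Thus $I_{t+1}\le C\Lambda^{-1/2}\le1$, which closes the induction and proves (20).

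*Step 4: two neurons separate.* The root mean square over $j$ of $\max_{t\le t_\star}|s_j|$ is at most $2\rho+\sqrt R\,P_{t_\star}\le C\Lambda^{-3/2}$. By Markov's inequality and (20), all but an $O(\Lambda^{-1/2})$ fraction of $\mathcal J_k$ satisfy
$$\max_{t\le t_\star}|s_{jk}|\le\frac1\Lambda,\qquad\sum_{<t_\star}\frac{hR\,|\mathrm{err}_j|}{L_k}\le\frac12 .$$
By (E2), there are two such neurons $j,j'$ whose gap $\Delta=s_{jk}-s_{j'k}$ is initially at least $2\rho$. As long as $\Delta\ge0$, (17) gives
$$\Delta^+\ge(1+2\kappa'RhQ_k)\Delta-hR\big(|\mathrm{err}_j|+|\mathrm{err}_{j'}|\big).$$
By induction, $\Delta/L_k\ge2-\frac12-\frac12=1$ throughout. Hence $L_{k,t_\star}\le2/\Lambda$ for both $k=1$ and $k=2$. This contradicts (19), because $S_{t_\star}\ge1$. ∎

### B.4 Proof of Lemma 7

Let $t_1$ be the first step with $\gamma>\Lambda^{-4}$. Then $\gamma_{t_1}\le1$, and Lemma 6 gives $\tau_{t_1}\le\bar\tau$. By (10), $P_{t_1}\le C\sqrt{\Lambda/R}$.

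*Step 1: bounded margins.* Let $j'$ denote the twin of $j$, and let $\mathcal J_k$ be as in Appendix B.3. If $\mu_i=\pm e_k$, convexity of $\sigma$ gives
$$M_i=\frac1m\sum_{j\in\mathcal J_k}\big[\sigma(u_{ij})-\sigma(u_{ij'})\big]\le\frac1m\sum_{j\in\mathcal J_k}\sigma'(u_{ij})(u_{ij}-u_{ij'}).$$
By (E1),
$$u_{ij}-u_{ij'}=(s_{jk}-s_{j'k})\zeta_{ik}+(z_{ij}-z_{ij'})+O\big(|s_j-s_{j'}|\Lambda/\sqrt r\big),$$
$$\frac1n\sum_{i:\mu_i=\pm e_k}p_i\sigma'(u_{ij})\zeta_{ik}=y_{e_k}B_{jk}+O(\Lambda/\sqrt r).$$
Twins start at the same point, so (8) bounds their differences. Using also $\sqrt R\,\Lambda/\sqrt r=\varepsilon\Lambda\le1$, we obtain
$$\langle p,M\rangle\le C\sqrt R\,N\big(\|B\|+\Lambda/\sqrt r\big)+CN\|p\|\le CN\|g\| .$$
By (7), there is a constant $C_2\ge1$ such that
$$\gamma_t\le C_2N_t\|g_t\|\qquad\text{for all }t\ge t_1.\tag{21}$$
It therefore suffices to bound $\gamma_t/N_t$ from below.

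By (10) and (21), $(\gamma^+-\gamma)/\gamma\ge(P^+-P)/(2C_2P)$. Bernoulli's inequality shows that $P_t/\gamma_t^{2C_2}$ is non-increasing for $t\ge t_1$. Hence $\gamma_t/N_t\ge\sqrt R\,\Lambda^{-C}$ as long as $\gamma_t$ stays below any fixed constant.

*Step 2: large margins.* Write $X=w-w_0$. By (E2), $\operatorname{avg}_j(u^0_{ij})^2\le C$. So (6) gives, at every $w$,
$$\nabla M_i[X]=M_i+O(1),\qquad\operatorname{avg}_j\sigma''(u_{ij})(u_{ij}-u_{ij}^0)^2\le C .$$
Also $\operatorname{Var}_p(M_i)\le\lambda^{-2}\langle p,\log^2p\rangle\le1$. By (7) and (9), there is a constant $C_3\ge1$ such that at every $w$,
$$|\langle g,X\rangle-\gamma|\le C_3-1,\qquad\mathcal Q_w(w-w_0)\le C\lambda.\tag{22}$$

Put $\Gamma=\gamma-C_3$. We show that $\Gamma/N$ is non-decreasing once $\gamma\ge2C_3$. Decompose $g=\chi X+g_\perp$ with $g_\perp$ orthogonal to $X$. By (22),
$$\Gamma+1\le\chi N^2\le2\gamma.$$
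Since $\gamma\le\langle\mathbf 1,M\rangle\le C\sqrt R\,N$, this gives $0<\chi\le CR$.

At a point $w'=w+\theta hg$ with $\theta\in[0,1]$, we have $(1+\theta h\chi)g=g_\perp+\chi(w'-w_0)$. So (9) and (22) give $\mathcal Q_{w'}(g)\le C\lambda(n\|g_\perp\|^2+\chi^2)$. Since $\chi/n\le C\rho^2$, Taylor's theorem yields
$$\begin{aligned}\Gamma^+&\ge\Gamma+h\chi^2N^2+h\|g_\perp\|^2-C\eta_0h\big(\|g_\perp\|^2+\chi^2/n\big)\\&\ge(1+h\chi)\Gamma+\tfrac h2\|g_\perp\|^2 .\end{aligned}$$
On the other hand,
$$N^+\le(1+h\chi)N+\frac{h^2\|g_\perp\|^2}{2N}.$$
Because $h\Gamma/N^2\le h\chi\le1$, these two bounds give $\Gamma^+/N^+\ge\Gamma/N$.

At the first step with $\gamma\ge2C_3$, we have $\gamma\le2C_3+1$. Step 1 applies there and gives $\Gamma/N\ge\gamma/(2N)\ge\sqrt R\,\Lambda^{-C}$. This bound persists at all later steps. ∎

### B.5 Proof of Lemma 8

Write a test point as $x=(\rho\zeta,\xi)$ and abbreviate $f(w,x)$ by $f(\zeta,\xi)$. Probabilities in this proof refer to the test point. Put $\nu=\varepsilon\|q\|$ and $\tilde X_j=\tilde w_j-\tilde w_j^0$. By (E1), $\tilde X_j\cdot\xi$ has standard deviation at most $C\nu$.

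Let $\Pi$ be the projection onto the span of $\xi_1,\dots,\xi_n$. By (E2), $\operatorname{avg}_j\mathbb E(\tilde w_j^0\cdot\Pi\xi)^2\le2\varepsilon^2$. The network vanishes at initialization, so Taylor's theorem gives
$$f(0,\xi)=\sum_i\hat\beta_i\,y_i\,\xi_i\cdot\xi+\mathrm{rem},\qquad\hat\beta_i=\operatorname{avg}_j\sigma'\big(\tilde w_j^0\cdot(I-\Pi)\xi\big)\beta_{ij}\ge\alpha^2q_i,$$
with $\mathbb E|\mathrm{rem}|\le C(\varepsilon+\nu)\nu\le C\varepsilon\nu$. Conditionally on $(I-\Pi)\xi$ and $y$, the sum is a centered Gaussian with standard deviation at least $c\nu$. Markov's inequality for the remainder then gives
$$\mathbb P\big(yf(0,\xi)\le-\sqrt\varepsilon\,\nu\big)\ge\tfrac12-C\sqrt\varepsilon.\tag{23}$$

Suppose first that $\|q\|\ge1/R$. Then
$$\mathbb E|f(\zeta,\xi)-f(0,\xi)|\le C\|s\|\le C\varepsilon^2/R\le C\varepsilon\nu .$$
Markov's inequality and (23) prove the second claim.

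For the first claim, let $\varphi(a,u)=\sigma(u+a)+\sigma(u-a)-2\sigma(u)$. It satisfies $|\partial_a\varphi|\le C|a|$ and $|\partial_u\varphi|\le Ca^2$. The second difference
$$T=f(\zeta,\xi)+f(-\zeta,\xi)-2f(0,\xi)=\operatorname{avg}_ja_j\varphi(s_j\cdot\zeta,\tilde w_j\cdot\xi)$$
vanishes at $w_0$. Since $\|s-s^0\|\le CR\|q\|$ and $\rho\le1/r$,
$$\mathbb E|T|\le C\|s-s^0\|\big(\|s\|+\|s^0\|\big)+C\rho^2\nu\le C\varepsilon\nu .$$
By (23) and Markov's inequality, $yf(\zeta,\xi)+yf(-\zeta,\xi)\le0$ with probability at least $\frac12-C\sqrt\varepsilon$. On this event, at least one of the two points is misclassified. The triples $(\zeta,\xi,y)$ and $(-\zeta,\xi,y)$ have the same law, so the test error is at least $\frac14-C\sqrt\varepsilon$. ∎

## C Proofs for Sections 2.1–2.3

### C.1 Proof of Theorem 1

For normalized GD, $\tau_t=\eta t/(n\lambda)$, so $\tau_t/\tau_\star=t/T_\star$. Moreover, $|\nabla F|/F=\|g\|/\sqrt n$, and (10) gives
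$$F(w_{t+1})\le\exp\big(-\eta\|g_t\|^2/(2n)\big)F(w_t).$$
Part (i) follows from $\|g\|\ge c$, since $F<1/n$ forces zero training error. For $t\ge T_\star$, Lemmas 6 and 7 give $\|g_t\|/\sqrt n\ge\rho\Lambda^{-C}$, which proves part (ii). ∎

### C.2 Proof of Theorem 2

We prove two implications that hold for every admissible schedule. The first is
$$\tau_t\le(1-\delta)\tau_\star\ \Longrightarrow\ \widetilde F_{0-1}(w_t)\ge\begin{cases}\frac14-C\sqrt\varepsilon&\text{always},\\ \frac12-C\sqrt\varepsilon&\text{if }\tau_t\ge1/R.\end{cases}\tag{24}$$
The case $t=0$ is trivial. For $t\ge1$, the iterate has the form required by Lemma 8, with $q=\sum_{<t}hp$. The hypothesis means that $S_t\le\rho^\delta=1/r$. Lemmas 4 and 5 then give
$$\|s\|\le C/r,\qquad\tau_t\le\|q\|\le2\tau_t+CS_t/\sqrt R\le1 .$$
So (24) follows from Lemma 8.

The second implication is
$$\gamma_t>\Lambda^{-4}\ \Longrightarrow\ \widetilde F_{0-1}(w_t)\le\exp(-r\Lambda^{-C}).\tag{25}$$
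For a test point from cluster $\mu$, we have $w_j\cdot x\sim\mathcal N(s_j\cdot\mu,|w_j|^2/d)$. By (E2), $\operatorname{avg}_j\big||w_j|/\sqrt d-1\big|\le C\Lambda/\sqrt d+\varepsilon N$. Hence (12), Lemma 7 and the choice of $C_0$ give
$$\mathbb E[\,yf(w_t,x)\mid\mu\,]\ge\gamma-CN-C\Lambda/\sqrt d\ge\gamma/2 .$$
By (E2) again, $|\nabla_xf|=|\operatorname{avg}_ja_j\sigma'(w_j\cdot x)w_j|\le\ell(\sqrt n\,N+2)$. Gaussian concentration and Lemma 7 now yield
$$\widetilde F_{0-1}(w_t)\le\exp\Big(-c\min\Big\{\frac{\gamma^2}{\varepsilon^2N^2},\ d\gamma^2\Big\}\Big)\le\exp(-r\Lambda^{-C}),$$
where we used $R/\varepsilon^2=r$.

For normalized GD, $\tau_t\ge1/R$ is equivalent to $t\ge\kappa T_\star/\log(1/\rho)$. So (24) gives part (i). Lemma 6 and (25) give part (ii). ∎

### C.3 Proof of Theorem 3

(i) If $F(w_t)\ge e^{-c\sqrt m\Lambda/R}$, then $\gamma_t\le c\Lambda/R$. For small enough $c$, (10) gives $\tau_t\le(1-\delta)\tau_\star$, and (24) applies. The second implication is (25).

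(ii) For standard GD, (3) and (10) give $\lambda h_t\le e^{-c\lambda\tau_t}$, where we may take $c\le1$. Therefore
$$e^{c\lambda\tau_{t+1}}\le e^{c\lambda\tau_t}(1+2\lambda h_t)\le e^{c\lambda\tau_t}+2 .$$
It follows that $\tau_t\le\log(1+2t)/(c\sqrt m)$. For a small enough constant in the statement, this is at most $(1-\delta)\tau_\star$, and (24) applies.

(iii) Every iterate $w\ne w_0$ of the tangent model satisfies $w_j-w_j^0=a_j\sum_iq_i\sigma'(u_{ij}^0)y_ix_i$ with positive $q_i$. For all small $\theta>0$, Lemma 8 applies to the network at $w_0+\theta(w-w_0)$. As $\theta\to0$,
$$\theta^{-1}\Phi\big(w_0+\theta(w-w_0),x\big)\to\Phi_{\rm lin}(w,x)$$
for every $x$. The reverse Fatou lemma gives $\mathbb P\big(y\Phi_{\rm lin}(w,x)\le0\big)\ge\frac14-C\sqrt\varepsilon$. ∎
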